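# The Penalty of Concatenation in Error Correcting Delivery for Coded Caching with Coded Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error correcting delivery schemes for coded caching are usually built by concatenating an optimal error-free delivery with a classical code. We study how much this design can lose for a given prefetching and a given demand. The shared link is binary and flips up to a fraction $p=(1-\varepsilon)/4$ of the bits, in worst-case positions. For $K$ users and long files, we prove that the largest possible ratio between the best concatenated rate and the optimal rate is $\varepsilon^{o(1)}\min\{K,1/\varepsilon\}$ as $\varepsilon\to0$. With a number of users depending only on $\varepsilon$, the ratio $\varepsilon^{-1+o(1)}$ is attained by a linear prefetching and a linear delivery, even against nonlinear concatenated schemes. The prefetchings that attain these ratios are coded and are constructed for the purpose. The converse is an Elias–Bassalygo bound that holds for every prefetching.

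## I. INTRODUCTION

In coded caching [2], a server fills the caches of its users before their demands are known, and later serves all the demands with one broadcast. Karat, Thomas and Rajan [1] allowed errors in this broadcast. For symmetric batch prefetching, they showed that an optimal linear delivery is obtained by protecting an optimal error-free delivery with a classical code. The same conclusion was later reached for decentralized, shared and online caches [5]–[7].

These proofs show that the generalized independence number $\alpha$ of the induced index coding problem equals its min-rank $\kappa$. Much less is known when the two differ. Dau, Skachek and Chee [3] found a binary instance, the pentagon with two errors, in which joint design uses 9 transmissions and linear concatenation uses 10. Byrne and Calderini [4] extended the bounds of [3] to coded side information. To our knowledge, it has been open whether concatenation can lose any rate when the number of users is fixed and the files are long.

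One obstacle is that the best rate of binary codes is unknown. We therefore compare joint design with an upper bound on all codes, that of McEliece, Rodemich, Rumsey and Welch (MRRW) [9]. The contributions below concern a binary link with a worst-case error fraction $p=(1-\varepsilon)/4$, one prefetching and one demand.

- For every prefetching with a fixed number of users, an error correcting delivery of $n$ bits yields an error-free delivery of at most $(\varepsilon+o(1))n$ bits (Section IV).
- We construct coded prefetchings that admit an error correcting delivery of $n$ bits, although every error-free delivery needs $\varepsilon^{1+o(1)}n$ bits as $\varepsilon\to0$ (Sections V and VI). A classical code of length $n$ carries only $O(\varepsilon^2\log(1/\varepsilon))\,n$ bits over this link.
- The same holds for a linear prefetching and a linear delivery, with numbers of users and files that depend only on $\varepsilon$ (Section VII).
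- The worst penalty of concatenation with $K$ users is $\varepsilon^{o(1)}\min\{K,1/\varepsilon\}$ as $\varepsilon\to0$, uniformly in $K$ (Section VIII).

Separation under worst-case errors is known to fail in a different problem, lossy point-to-point transmission [8]. The MRRW bound has recently been improved (see [10]), but the classical form suffices here. Our caches use the code-offset idea of [11], with words of Maiorana–McFarland type [12]. Section VI adapts the Fourier method used for hidden matching in [13]. The use of monotone maps in Section VII is inspired by the dimension expanders of [14].

Logarithms are binary, $H$ is Shannon entropy, $H_2$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. For a binary word $v$ we write $\operatorname{cor}(v)=\sum_i(-1)^{v_i}$. Permutations act on words by permuting coordinates.

## II. PRELIMINARIES AND BACKGROUND

This section states the known results that we use. Throughout, $p=(1-\varepsilon)/4$ with $0<\varepsilon<1$.

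### A. Classical codes

For $|x|\le1$,
$$\frac{x^2}{2\ln2}\le 1-H_2\Big(\frac{1-x}2\Big)\le x^2. \tag{1}$$
Let $A(n,p)$ be the largest size of a binary code of length $n$ that corrects $\lceil pn\rceil$ errors. The Gilbert–Varshamov bound and the MRRW bound [9] give, as $n\to\infty$,
$$\frac{\varepsilon^2}{2\ln 2}-o(1)\le\frac{\log A(n,p)}n\le H_2\Big(\frac{1-\sqrt{1-\varepsilon^2}}2\Big)+o(1). \tag{2}$$
The entropy on the right is $O(\varepsilon^2\log(1/\varepsilon))$ as $\varepsilon\to0$.

### B. Hypercontractivity

For $\psi:\mathbb F_2^n\to\mathbb R$ and $0\le\beta\le1$, one has $\sum_u\beta^{\operatorname{wt}(u)}\hat\psi(u)^2\le\|\psi\|_{1+\beta}^2$, with norms taken under the uniform measure [15]. Suppose that $Y$ takes no value with probability above $2^{\ell-n}$. Applying the inequality to its density gives
$$\sum_u\beta^{\operatorname{wt}(u)}\big(\mathbb E(-1)^{u\cdot Y}\big)^2\le 2^{2\ell|\beta|}\qquad(|\beta|\le1). \tag{3}$$

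### C. Monotone expanders

Bourgain and Yehudayoff [16] proved that there are absolute constants $d_0$ and $a_0>0$ with the following property. For every large $t$ there are strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ from $[t]$ to $[t]$ such that
$$\Big|\bigcup_j\psi_j(S)\Big|\ge(1+a_0)|S|\quad\text{whenever }|S|\le t/2. \tag{4}$$

## III. SYSTEM MODEL

The server holds a library of $N$ files $X_1,\dots,X_N\in\mathbb F_2^F$. A prefetching $\mathcal M$ gives each user $k\in[K]$ a function $Z_k$ of the library. User $k$ then demands file $d_k$. The pair $(\mathcal M,\mathbf d)$ defines an instance $\mathcal I$.

A delivery of length $n$ is an arbitrary map from libraries to $\mathbb F_2^n$, and its rate is $n/F$. Two libraries are *confusable* if some user has the same cache content under both, but different values of its demanded file. A delivery corrects $\delta$ errors exactly when it maps confusable libraries to words at distance more than $2\delta$. We compare three quantities.

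- $\ell(\mathcal I)$ is the logarithm of the least number of distinct signals in an error-free delivery.
- $n^*(\mathcal I,p)$ is the least $n$ for which some delivery of length $n$ corrects $\lceil pn\rceil$ errors.
- $n^{\rm c}(\mathcal I,p)$ is the least $n$ with $\log A(n,p)\ge\ell(\mathcal I)$.

Thus $n^{\rm c}$ is the length of the best concatenated scheme, with both components allowed to be nonlinear. The *penalty of concatenation* is
$$\Gamma(p,K)=\limsup_{\ell(\mathcal I)\to\infty}\frac{n^{\rm c}(\mathcal I,p)}{n^*(\mathcal I,p)},$$
where $\mathcal I$ ranges over all instances with $K$ users.

Both schemes face the same fraction of errors. If the number $\delta$ of errors were held equal instead, the ratio would be bounded by an absolute constant, because both lengths are $\Theta(\ell+\delta)$.

## IV. A CONVERSE FOR ARBITRARY PREFETCHING

We first extend the Elias–Bassalygo argument from codes to deliveries.

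**Theorem IV.1.** If an instance $\mathcal I$ with $K$ users has a delivery of length $n$ correcting $\lceil pn\rceil$ errors, then
$$\ell(\mathcal I)\le\Big(1-H_2\Big(\frac{1-\sqrt\varepsilon}2\Big)\Big)n+O_p(K\log n)\le\varepsilon n+O_p(K\log n).$$
Also $\ell(\mathcal I)\le K\log A(n,p)$.

*Proof.* Put $J=(1-\sqrt\varepsilon)/2$. Choosing centers at random gives a cover of $\mathbb F_2^n$ by $2^{(1-H_2(J))n+O_p(\log n)}$ balls of radius $Jn$. The server names a ball that contains the word it would have transmitted. Let $y$ be its center.

User $k$ considers the libraries that agree with its cache and are encoded into this ball, and lists the values of its demanded file among them. Choose one transmitted word for each listed value. In $\pm1$ notation, two such words $v,v'$ satisfy $\langle v,v'\rangle<\varepsilon n$ and $\langle v,y\rangle,\langle v',y\rangle\ge\sqrt\varepsilon\,n$. Hence
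$$\langle v-\sqrt\varepsilon\,y,\;v'-\sqrt\varepsilon\,y\rangle<0.$$
At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products. The server knows each list, so it completes the delivery by naming one of $n+1$ positions for each user. This and (1) prove the first claim.

Without the ball, each list still gives a code of distance more than $2\lceil pn\rceil$. Naming a position in each list proves the second claim. ∎

**Example IV.2.** The dependence on $K$ cannot be removed. Let $F=1$ and $\delta=\lceil pn\rceil$, with $n$ large. Index the files by the words $v\in\mathbb F_2^n$ of weight more than $2\delta$. There are at least $2^{n-1}$ of them. For each ordered pair $v,v'$ at distance more than $2\delta$, one user demands $X_v$ and caches everything except $X_v$ and $X_{v'}$.

The delivery $\sum_vX_vv$ corrects $\delta$ errors. Now consider the libraries with a single nonzero file. Those sharing an error-free signal are indexed by a set of diameter at most $2\delta$. By Kleitman's theorem [17], such a set has at most $\sum_{i\le\delta}\binom ni$ elements. Hence $\ell\ge(1-H_2(p))n-O_p(1)$. This example uses exponentially many users. From now on, the number of users is independent of the length.

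## V. ERROR CORRECTING DELIVERY SCHEME FOR COSET PREFETCHING

We need a linear code that has many cosets consisting only of nearly balanced words, and whose dual has few words of small weight. Fix $h\ge2$ and a power of two $q\ge\max\{16,h\}$. Put
$$m=q^{2h},\qquad \varepsilon_0=2\Big(\frac hq\Big)^{h-1},\qquad s_0=\frac1{2q^h\sqrt{qh}},\qquad \gamma=\frac{s_0}{80},\qquad\zeta=\frac1{40}.$$

Regard the strings over $\mathbb F_q$ of length less than $h$ as the internal nodes of a tree with leaf set $\mathbb F_q^h$. Give each internal node $w$ a polynomial $P_w$ over $\mathbb F_q$ of degree at most $h$, and choose $b:\mathbb F_q^h\to\mathbb F_2$. With $\operatorname{Tr}$ denoting the trace to $\mathbb F_2$, these choices define a word of length $m$:
$$v(x,y)=b(x)+\operatorname{Tr}\sum_{j=1}^h y_jP_{x_1\dots x_{j-1}}(x_j),\qquad x,y\in\mathbb F_q^h.$$
Let $\mathcal Z$ be the set of leaves $x$ with $P_{x_1\dots x_{j-1}}(x_j)=0$ for all $j$. Summing over $y$ gives
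$$\operatorname{cor}(v)=q^h\sum_{x\in\mathcal Z}(-1)^{b(x)}. \tag{5}$$
Let $D_0\subseteq\mathbb F_2^m$ be the linear code obtained by requiring every $P_w$ to be constant. For $n=mF$, let $D=D_0^F\subseteq\mathbb F_2^n$ be the direct sum of $F$ copies.

**Lemma V.1.** There is a linear map $G:\mathbb F_2^F\to\mathbb F_2^n$ such that $|\operatorname{cor}(v)|\le\varepsilon_0n$ for all $X\ne0$ and all $v\in GX+D$.

*Proof.* Consider one block, and suppose that $z$ of its nodes carry constant polynomials. A nonconstant polynomial has at most $h$ roots. Classifying each leaf of $\mathcal Z$ by its last ancestor with a constant polynomial, if it has one, gives
$$|\mathcal Z|\le h^h+zqh^{h-1}\le(1+z)qh^{h-1}.$$

Define $G$ by taking all the nonconstant coefficients, in all $F$ blocks, to be a uniformly random $\mathbb F_2$-linear function of $X$. Set the other parameters to zero. Each block has $\nu<2q^{h-1}$ nodes. For fixed $X\neq0$, the polynomials are constant independently, each with probability $q^{-h}$. The probability that at least $F$ of them are constant is at most
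$$\binom{\nu F}Fq^{-hF}\le(2e/q)^F<2^{-F}.$$
So some $G$ gives fewer than $F$ constant polynomials for every $X\ne0$. Adding a word of $D$ does not change this number. By (5), $|\operatorname{cor}(v)|\le q^h\cdot2Fqh^{h-1}=\varepsilon_0n$. ∎

Define the enumerator $W(z_1,\dots,z_m)=\sum_{u\in D_0^\perp}\prod_{j:u_j=1}z_j$.

**Lemma V.2.** For $v$ uniform on $D_0$, we have $\mathbb E\,e^{\pm s_0\operatorname{cor}(v)}\le2^\zeta$. Moreover, $W(s_0,\dots,s_0)\le2^\zeta$.

*Proof.* Choose $b$ and the constants $P_w$ uniformly. Put $\theta=s_0q^h$, so that $\theta^2=1/(4qh)$. By (5), the expectation equals $\mathbb E(\cosh\theta)^{|\mathcal Z|}$.

The set $\mathcal Z$ is the last generation of a branching process, in which a node keeps all its $q$ children with probability $1/q$ and otherwise keeps none. The expectation is therefore $1+u_h$, where
$$u_0=\cosh\theta-1\le\theta^2,\qquad u_{j+1}=\frac{(1+u_j)^q-1}q.$$
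If $qu_j\le1$, then $u_{j+1}\le u_j+qu_j^2$. Induction gives $u_j\le\theta^2+4jq\theta^4\le2\theta^2$ for $j\le h$. Thus $1+u_h\le65/64<2^\zeta$.

Finally, the MacWilliams identity gives
$$W(s_0,\dots,s_0)=\mathbb E\prod_j\big(1+s_0(-1)^{v_j}\big)\le\mathbb E\,e^{s_0\operatorname{cor}(v)}.\qquad∎$$

In a *coset prefetching*, user $k$ demands $X_k$, and $m$ further files together form a word $Y\in\mathbb F_2^n$. User $k$ knows a permutation $\pi_k$ of $[n]$ and caches the coset
$$Y+\pi_k(GX_k+D). \tag{6}$$

**Theorem V.3.** If $\varepsilon\ge2\varepsilon_0$ and $F$ is large, transmitting $Y$ corrects $\lceil pn\rceil$ errors for every coset prefetching.

*Proof.* Suppose that two libraries are confusable at user $k$. Their words $Y$ differ by an element of $\pi_k(GX+D)$ with $X\ne0$. By Lemma V.1, its weight is at least $(1-\varepsilon_0)n/2\ge2pn+\varepsilon n/4$. This exceeds $2\lceil pn\rceil$ for large $F$. ∎

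It remains to choose the permutations so that every error-free delivery is long.

## VI. ERROR-FREE DELIVERY FOR A NONLINEAR COSET PREFETCHING

In this section the permutations are read from the library. For large $n$ there is a list $\Pi$ of $2^{2n}$ permutations such that, for all words $v,v'$ of equal weight $j$,
$$\Pr_{\pi\in\Pi}[\pi v=v']\le2\Big/\binom nj. \tag{7}$$
Indeed, for a random list the Chernoff bound shows that each of these at most $4^n$ conditions fails with probability at most $\exp(-2^n/3)$.

For each user $k$, let $2m$ additional files specify the position of $\pi_k$ in $\Pi$. The user caches these files and the coset (6). Thus $N=m+K(2m+1)$.

**Theorem VI.1.** For every $K$ and all large $F$, this instance satisfies $\ell\ge\min\{\gamma n,KF/3\}$.

*Proof.* Assume that $\ell\le\gamma n$. Some signal is shared by at least a $2^{-\ell}$ fraction of the libraries. Draw a library uniformly from this class. The law $\mu$ of $Y$ satisfies $\mu(y)\le2^{\ell-n}$.

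Identify each permutation with its position in $\Pi$. By subadditivity of entropy, some user $k$ satisfies
$$H(\pi_k,X_k\mid Y)\ge2n+F-\ell/K.$$
So the law of $(Y,\pi_k,X_k)$ has relative entropy at most $\ell/K$ with respect to the law $Q$ under which $Y\sim\mu$ and $(\pi_k,X_k)$ is independent and uniform. Given the fixed signal, the decoder of user $k$ is always correct under the first law. By data processing, its success probability $\omega$ under $Q$ is at least $2^{-\ell/K}$.

Let $\mu_\pi$ be the law of the coset $Y+\pi D$. Let $x(\pi,z)$ be the decoder's output when the cached coset is $z$. Then
$$\omega=2^{-F}\,\mathbb E_\pi\sum_z\mu_\pi\big(z+\pi Gx(\pi,z)\big).$$
There are $2^n/|D|$ cosets, and each occurs at most $2^F$ times as an argument of $\mu_\pi$. Let $Y'$ be an independent copy of $Y$. The Cauchy–Schwarz inequality gives
$$\omega^2\le2^{-F}\,\mathbb E_\pi\frac{2^n}{|D|}\sum_z\mu_\pi(z)^2=2^{-F}\,\mathbb E_{v\in D}\mathbb E_\pi\,2^n\Pr[Y+Y'=\pi v].$$

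Fix $v$ of weight $j$, and put $\beta=1-2j/n=\operatorname{cor}(v)/n$. By (7), the law of $\pi v$ is pointwise at most $2(n+1)$ times the law of $n$ independent Bernoulli$(j/n)$ bits. Fourier expansion and (3) give
$$\mathbb E_\pi\,2^n\Pr[Y+Y'=\pi v]\le2(n+1)2^{2\ell|\beta|}\le2(n+1)e^{s_0|\operatorname{cor}(v)|}.$$
The $F$ blocks of a uniform $v\in D$ are independent, so Lemma V.2 gives $\mathbb E_ve^{s_0|\operatorname{cor}(v)|}\le2^{1+\zeta F}$. Therefore
$$2^{-2\ell/K}\le\omega^2\le4(n+1)2^{-(1-\zeta)F},$$
and $\ell\ge KF/3$ for large $F$. ∎

## VII. ERROR-FREE DELIVERY FOR A LINEAR COSET PREFETCHING

If the permutations are fixed in advance, the prefetching (6) is linear. The delivery can now be tailored to all of them, so a different argument is needed. We construct a list of permutations, of size independent of $F$, such that every dense set is spread almost everywhere by one of the codes $\pi D$.

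A *shuffle* of $T$ rows of length $t$ is a bijection $\sigma:[Tt]\to[T]\times[t]$ that visits the entries of each row from left to right.

**Lemma VII.1.** There is an absolute constant $\eta<1$ with the following property. For $T=2^k$ and all large $t$, there is a list $\Sigma$ of $T(2d_0+2)^k$ shuffles such that every $\xi:[T]\times[t]\to[0,1]$ with mean $\mu$ satisfies
$$\frac1{Tt}\sum_i\big(\mathbb E_{\sigma\in\Sigma}\,\xi(\sigma(i))-\mu\big)^2\le\eta^k.$$

*Proof.* First take two rows. Join them by the identity matching and by the $d_0$ matchings in (4). Consider a vertex set of size at most $t$, with parts $S_1,S_2$ in the two rows. The number of edges leaving it is at least
$$\max\big\{|S_1\triangle S_2|,\ a_0|S_1\cap S_2|-|S_1\triangle S_2|\big\},$$
which is at least a constant times its size. By Cheeger's inequality, for an absolute $a_1>0$,
$$\sum_{\text{edges }uv}(\xi(u)-\xi(v))^2\ge a_1\sum_u(\xi(u)-\mu)^2.$$

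Each matching is increasing, so some shuffle visits the two ends of every matched pair consecutively. Swapping all the pairs gives a second shuffle. Averaging over the two reduces $\sum(\xi-\mu)^2$ by half the sum of the squared differences along the matching. By convexity, averaging over all $2d_0+2$ shuffles multiplies the variance by at most $\eta=1-a_1/(2d_0+2)$.

For $T$ rows, first apply a random cyclic shift to the order of the rows. The expected function is now the same on every row. Merge the rows in pairs for $k$ rounds, using one fresh random two-row shuffle in each round. After each round, the expected function is again the same on every row. Its mean is still $\mu$, and its variance has been multiplied by at most $\eta$. ∎

The next lemma is a standard regularization, in the spirit of [18].

**Lemma VII.2.** Given $s$ subspaces of $\mathbb F_2^n$ and a nonempty set $A$, there is $A'\subseteq A$ with $|A'|\ge|A|/(2(n+1)^s)$ such that, for each given subspace $V$, the nonempty sets $A'\cap(y+V)$ have sizes within a factor $4s(n+1)^s$ of one another.

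*Proof.* By pigeonholing, there are numbers $a_V$ and a set $A_1\subseteq A$ of size at least $|A|/(n+1)^s$ such that $a_V\le|A\cap(y+V)|<2a_V$ for all $y\in A_1$ and all $V$. The set $A_1$ meets at most $|A|/a_V$ cosets of $V$. Repeatedly delete the remaining points of any coset of any $V$ that has fewer than $a_V/(2s(n+1)^s)$ points left. At most $|A_1|/2$ points are deleted, and the rest form $A'$. ∎

**Theorem VII.3.** There is $K_0=K_0(q,h)$ such that, for arbitrarily large $F$ and $n=mF$, some list of $K_0$ permutations has the following property. For every $A\subseteq\mathbb F_2^n$ with $|A|\ge2^{(1-\gamma)n}$, a permutation $\pi$ in the list satisfies
$$|A+\pi D|\ge2^{n-F/2}.$$

*Proof.* We make the coordinates of a typical block nearly independent, and then apply Lemma V.2.

*Step 1: The permutations.* Let $T$ be a power of two and $L=T^2$. Split $n=2LmTt$ coordinates into rows of length $t$. A *layout* orders the rows and cuts this order into $2L$ *groups*, each consisting of $m$ *lanes* of $T$ rows. It also assigns a shuffle from $\Sigma$ to every lane.

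Block $i\in[Tt]$ of a group consists of the $i$th coordinates visited in its $m$ lanes. This gives $F=2LTt$ ordered blocks of size $m$, and hence a permutation $\pi$. The number $K_0$ of layouts does not depend on $t$.

Choose a layout uniformly at random. Let $V_\rho$ and $V_g$ be the spaces of words supported on row $\rho$ and on group $g$. Put $D_g=\pi D\cap V_g$ and
$$U_r=D_1+\dots+D_L+V_{L+1}+\dots+V_{L+r}\qquad(0\le r\le T).$$
In this proof, $o(1)$ denotes a quantity that becomes arbitrarily small, uniformly in $A$, when $T$ is large and $t$ is large in terms of $T$.

Apply Lemma VII.2 to all the spaces $U_r+\sum_{\rho\in I}V_\rho$, over all layouts, all $r$ and all sets $I$ of rows. Their number does not depend on $t$. Let $Y$ be uniform on $A'$ and independent of the layout. For subspaces $V,V'$, define
$$f(V)=\dim V-H(Y\mid Y+V),\qquad f(V\mid V')=f(V+V')-f(V'),$$
where $Y+V$ denotes a coset.

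The function $f$ is nondecreasing. It is also submodular, because the cosets of $V$ and $V'$ together determine the coset of $V\cap V'$, and each determines the coset of $V+V'$. Consequently $f(V\mid V')$ is subadditive in $V$ and nonincreasing in $V'$, and it lies in $[0,\dim V]$. Also,
$$f(\mathbb F_2^n)=n-\log|A'|\le(\gamma+o(1))n. \tag{8}$$

*Step 2: Nearly independent rows.* We use a pinning argument, as in [19]. For the last row $\rho$ of the layout, the numbers $\mathbb Ef(V_\rho\mid U_r)/t$ lie in $[0,1]$ and are nonincreasing in $r$. Fix $r<T$ for which the drop from $r$ to $r+1$ is at most $1/T$. Put $U=U_r$.

Let $\mathcal F$ be the part of the layout that describes the first $L+r$ groups. For a row outside these groups, put $e_\rho=f(V_\rho\mid U)/t$. Let $\bar e$ be the average of these numbers. It is determined by $\mathcal F$.

Fix a group $g>L+r$, and let $\mathcal S$ be the coset $Y+U+V_g$. The words of $U$ vanish on group $g$, so for $V\subseteq V_g$,
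$$f(V\mid U)=\dim V-H(Y_g\mid Y_g+V,\mathcal S). \tag{9}$$
Here $Y_g$ is the restriction of $Y$ to the group, and entropies are computed with the layout fixed. For a row $\rho$ of the group, put
$$e'_\rho=1-\frac{H(Y_\rho\mid\mathcal S)}t=\frac1t\,f\Big(V_\rho\,\Big|\,U+\sum_{\rho'\in g,\ \rho'\ne\rho}V_{\rho'}\Big).$$
This conditions on $mT-1$ random rows beyond $U$, whereas $U_{r+1}$ adds $mT$ rows. By symmetry and the choice of $r$,
$$e'_\rho\le e_\rho,\qquad\mathbb E(e_\rho-e'_\rho)\le1/T. \tag{10}$$

*Step 3: One group.* We claim that
$$\frac{\mathbb E[f(D_g\mid U)\mid\mathcal F]}{Tt}\ge m\min\{\bar e,s_0/2\}-\zeta-\tau, \tag{11}$$
where $\tau\ge0$ is determined by $\mathcal F$ and $\mathbb E\tau=o(1)$.

Let $B_1,\dots,B_{Tt}$ be the blocks of $Y_g$. Let $P_i$ be the conditional law of $B_i$ given the values of $\mathcal S$ and $B_{<i}$. For a law $P$ on $\mathbb F_2^m$ and $B\sim P$, define
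$$\varphi(P)=\dim D_0-H(B\mid B+D_0).$$
By (9) and the chain rule, for each layout,
$$f(D_g\mid U)\ge\sum_i\mathbb E_Y\varphi(P_i). \tag{12}$$

The *predictor* of the bit $Y_{\rho,a}$ is its conditional law given the values of $\mathcal S$ and $Y_{\rho,<a}$. Let $\xi(\rho,a)$ be one minus the entropy of this predictor. It depends on $Y$, but not on the shuffles of group $g$.

Let $Q_i$ be the product of the predictors of the $m$ bits in $B_i$. Shuffles preserve the order of each row, so $Q_i$ is determined by $\mathcal S$ and $B_{<i}$. The chain rule gives
$$\sum_i\mathbb E_Y\operatorname{KL}(P_i\|Q_i)=\sum_{\rho\in g}H(Y_\rho\mid\mathcal S)-H(Y_g\mid\mathcal S)\le t\sum_{\rho\in g}(e_\rho-e'_\rho).$$
For the inequality, note that $t(1-e_\rho)$ is the entropy of $Y_\rho$ given $\mathcal S$ and all the other rows of the group.

From now on, let $i$ be uniform in $[Tt]$. By (10), $\mathbb E\operatorname{KL}(P_i\|Q_i)\le m/T$. Since $m$ is fixed, Pinsker's inequality and the uniform continuity of $\varphi$ give
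$$\mathbb E|\varphi(P_i)-\varphi(Q_i)|=o(1). \tag{13}$$

Next, let $Q$ be any product law whose coordinates have entropies $1-\xi_1,\dots,1-\xi_m$. We show that, for $0\le\lambda\le1$,
$$\varphi(Q)\ge\lambda\sum_j\xi_j-\log W(2\lambda\xi_1,\dots,2\lambda\xi_m). \tag{14}$$
Let $B\sim Q$, and let $B'$ be independent and uniform on $D_0$. Then
$$\varphi(Q)=H(B+B')-H(B)=I(B';B+B').$$
By (1), $(\mathbb E(-1)^{B_j})^2\le2\xi_j$. Shannon entropy is at least collision entropy, so Parseval's identity gives $H(B+B')\ge m-\log W(2\xi_1,\dots,2\xi_m)$. This proves (14) for $\lambda=1$.

Making a set of coordinates of $B$ uniform amounts to adding independent noise, so it cannot increase $\varphi$. Choose this set at random, leaving each coordinate untouched independently with probability $\lambda$. The case $\lambda=1$, Jensen's inequality and the multilinearity of $W$ then give (14).

Let $\sigma_j$ be the shuffle of lane $j$. With $Y$, $\mathcal F$ and the rows held fixed, put $\bar\xi_j(i)=\mathbb E_{\sigma_j}\xi(\sigma_j(i))$. The shuffles are independent, so Jensen's inequality and multilinearity also give
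$$\mathbb E_{\sigma_1,\dots,\sigma_m}\varphi(Q_i)\ge\lambda\sum_j\bar\xi_j(i)-\log W\big(2\lambda\bar\xi_1(i),\dots,2\lambda\bar\xi_m(i)\big). \tag{15}$$

We now check that $\mathbb E|\bar\xi_j(i)-\bar e|=o(1)$. This follows from four approximations.

1. By Lemma VII.1, $\bar\xi_j(i)$ differs from the average of $\xi$ over lane $j$ by $o(1)$ in mean.
2. The difference between $\sum_a(1-\xi(\rho,a))$ and $-\log\Pr[Y_\rho\mid\mathcal S]$ is a sum of $t$ martingale differences of bounded variance. Its mean absolute value is $O(\sqrt t)$.
3. The probability $\Pr[Y_\rho\mid\mathcal S]$ is a ratio of two regularized coset sizes. So its negative logarithm always lies within $O_{m,T}(\log t)$ of its mean $t(1-e'_\rho)$.
4. By (10), we may replace $e'_\rho$ by $e_\rho$. Given $\mathcal F$, a lane is a random sample of $T$ remaining rows. The average of $e_\rho$ over it has mean $\bar e$ and variance at most $1/T$.

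The right side of (15) is Lipschitz in $\bar\xi(i)\in[0,1]^m$, with a constant depending only on $m$. Choose $\lambda$ so that $\lambda\bar e=\min\{\bar e,s_0/2\}$. Then (12), (13), (15) and Lemma V.2 prove (11). By symmetry, the same $\tau$ serves for every $g>L+r$.

*Step 4: All groups.* The groups are exchangeable. Submodularity and (8) give
$$\mathbb Ef(D_g\mid U)\le\frac1L\sum_{j=1}^L\mathbb Ef(D_j\mid D_1+\dots+D_{j-1})\le(2\gamma m+o(1))Tt.$$
We have $ms_0/2-\zeta\ge ms_0/4$, and the left side of (11) is nonnegative. Therefore
$$\Pr[\bar e>s_0/2]\le8\gamma/s_0+o(1)=1/10+o(1). \tag{16}$$

Put $f_2=f(V_{L+1}+\dots+V_{2L}\mid\pi D)$. By submodularity,
$$f_2\le rmTt+\sum_{g>L+r}\big(f(V_g\mid U)-f(D_g\mid U)\big).$$
Here $rmTt\le mF/(2T)$. Subadditivity gives $\mathbb E[f(V_g\mid U)\mid\mathcal F]\le mTt\,\bar e$. So (11) yields
$$\mathbb E\big[f_2\,\mathbf 1_{\{\bar e\le s_0/2\}}\big]\le(\zeta+o(1))F/2.$$
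By Markov's inequality and (16), $\Pr[f_2>F/4]\le3/20+o(1)$. By symmetry, the same bound holds for $f_1=f(V_1+\dots+V_L\mid\pi D)$.

Fix $T$ so large that both probabilities are below $1/2$ for all large $t$. Then some layout satisfies
$$n-\dim D-H(Y+\pi D)=f(\mathbb F_2^n\mid\pi D)\le f_1+f_2\le F/2.$$
The set $A$ meets at least $2^{H(Y+\pi D)}$ cosets of $\pi D$, which proves the theorem. ∎

Assign each permutation in the list to $m$ users, and use the prefetching (6). This linear instance has $K=mK_0$ users and $N=K+m$ files.

**Theorem VII.4.** For arbitrarily large $F$, this instance satisfies $\ell>\gamma n-1$.

*Proof.* Suppose that $\ell\le\gamma n-1$. Fix a signal shared by at least a $2^{-\ell}$ fraction of the libraries. For $x=(x_1,\dots,x_K)$, let $A_x$ be the set of words $Y$ for which the library $(x,Y)$ produces this signal.

At least a $2^{-\ell-1}$ fraction of all $x$ satisfy $|A_x|\ge2^{n-\ell-1}$. By Theorem VII.3, there are a permutation $\pi$ in the list and a set $\Omega$ of density at least $2^{-\gamma n}/K_0$ such that
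$$|A_x+\pi D|\ge2^{n-F/2}\qquad(x\in\Omega).$$

Let $k$ be one of the $m$ users assigned $\pi$. If $x,x'\in\Omega$ and $x_k\ne x'_k$, then the sets $A_x+\pi(Gx_k+D)$ and $A_{x'}+\pi(Gx'_k+D)$ are disjoint. Otherwise, two confusable libraries would share the signal. Hence $x_k$ takes at most $2^{F/2}$ values on $\Omega$.

Since this holds for $m$ users, $\Omega$ has density at most $2^{-mF/2}=2^{-n/2}$. This is a contradiction for large $F$. ∎

## VIII. THE PENALTY OF CONCATENATION

We now combine the converse with the two constructions.

**Theorem VIII.1.** There is an absolute constant $C$ such that the following holds for all sufficiently small $\varepsilon>0$. Put $p=(1-\varepsilon)/4$ and
$$\Delta=2^{C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}}.$$

(a) For every $K\ge1$,
$$\frac1\Delta\min\Big\{K,\frac1\varepsilon\Big\}\le\Gamma(p,K)\le C\min\Big\{K\log\frac1\varepsilon,\frac1\varepsilon\Big\}.$$

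(b) There are $N$ and $K$, depending only on $\varepsilon$, with the following property. For arbitrarily large $F$, some linear prefetching and some demand admit a linear delivery of length $n$ correcting $\lceil pn\rceil$ errors, while
$$\ell\ge\frac{\varepsilon n}\Delta\qquad\text{and}\qquad n^{\rm c}\ge\frac n{\varepsilon\Delta}.$$

*Proof.* By (2), $n^{\rm c}\le(2\ln2+o(1))\ell/\varepsilon^2$ as $\ell\to\infty$. Since $n^*\ge\ell$, also $n^*\to\infty$. The two bounds of Theorem IV.1, together with (2), give the upper bound in (a).

For the constructions, put $\Lambda=\log(1/\varepsilon)$ and choose
$$h=1+\Big\lceil\sqrt{\Lambda/\log\Lambda}\Big\rceil,\qquad\log q=\Big\lceil\frac{\Lambda+2}{h-1}+\log h\Big\rceil.$$
Then $2\varepsilon_0\le\varepsilon$, and $q\ge\max\{16,h\}$ for small $\varepsilon$. Also $\log q=O(\sqrt{\Lambda\log\Lambda})$ and $h\log q=\Lambda+O(\sqrt{\Lambda\log\Lambda})$. Hence
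$$\gamma\ge\varepsilon\,2^{-O(\sqrt{\Lambda\log\Lambda})},\qquad\frac1m\ge\varepsilon^2\,2^{-O(\sqrt{\Lambda\log\Lambda})}.$$

By Theorem V.3, both constructions have a linear delivery of length $n=mF$ correcting $\lceil pn\rceil$ errors. By (2), $n^{\rm c}\ge\ell/O(\varepsilon^2\Lambda)$ for large $\ell$. Theorem VI.1 gives $\ell\ge n\min\{\gamma,K/(3m)\}$, which proves the lower bound in (a). Theorem VII.4 gives $\ell>\gamma n-1$, which proves (b). ∎

**Corollary VIII.2.** At the error fraction $p=(1-1/K)/4$, we have $\Gamma(p,K)=K^{1-o(1)}$ as $K\to\infty$.

*Proof.* Take $\varepsilon=1/K$ in Theorem VIII.1(a). ∎

**Example VIII.3.** A tree of height three already gives an unbounded penalty. Take $h=3$ and $\varepsilon=36/q^2$. The linear instance has an error correcting delivery of $n$ bits, and every error-free delivery needs $\Omega(q^{-7/2})n$ bits. A classical code of length $n$ carries at most $O(q^{-4}\log q)n$ bits over the same link. Concatenation therefore loses a factor $\Omega(\sqrt q/\log q)$.

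## IX. CONCLUSION

For a given prefetching and demand on a binary link with error fraction close to $1/4$, we determined the worst penalty of concatenation up to a factor $\varepsilon^{o(1)}$. With a fixed number of users, the ratio $\ell/n^*$ obeys the Elias–Bassalygo bound but can exceed the MRRW bound, even for linear instances. So the optimality of concatenation proved in [1] does not extend to all linear prefetchings, even within a constant factor.

Our constructions need coded prefetching and small $\varepsilon$. They do not address the average and peak rates minimized over all prefetchings. It remains open whether concatenation can lose rate with a fixed number of users when the prefetching is uncoded, or when $p$ is small.
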